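# Two-step estimation of ODE parameters with $L^q$ criteria: limit laws and a characterization of the root-$n$ rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** A two-step estimator fits a regression spline to noisy observations of a differential system, then minimizes a weighted $L^q$ norm of the residual of the equation. Brunel (2008) obtained asymptotic normality for $q=2$, with the root-$n$ rate for smooth weights vanishing at the boundary. We prove asymptotic normality, with the exact order of the fluctuations, for every $1\le q<\infty$. If $q\ne2$ and the spline has $K$ pieces, this order is $K/\sqrt n$, whatever the weight. The result holds from the mean-square optimal number of knots up to $K=o(\sqrt n)$, and it includes Huber-type losses. For $q=2$ we give the exact rate for every continuous weight of bounded variation. It follows that the undersmoothed estimator is root-$n$ consistent if and only if $q=2$ and the weighted parameter sensitivity of the vector field lies in $H_0^1$.

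## 1. Introduction

Many dynamical models in the natural sciences take the form

$$\dot x(t)=F(t,x(t),\theta),\qquad t\in[0,1],\tag{1.1}$$

where $\theta$ must be recovered from noisy values of one solution. Nonlinear least squares requires solving (1.1) for many values of $\theta$. The two-step method of Varah [16] avoids this. One computes a nonparametric estimate $\hat x$ of the solution and then minimizes, in Brunel's formulation [6],

$$\int_0^1\big|\dot{\hat x}(t)-F(t,\hat x(t),\theta)\big|^q\,w(t)\,dt.\tag{1.2}$$

Brunel showed consistency for general $q$. The main result of that paper, Theorem 3.1, concerns $q=2$ and regression splines with $K$ pieces. It asserts asymptotic normality, with error $O_P(n^{-1/2})$ if $w$ is differentiable and $w(0)=w(1)=0$, and $O_P(\sqrt{K/n})$ otherwise. The paper closes by suggesting $q=1$ as a possibly robust alternative.

Later theory has kept to quadratic criteria. Gugushvili and Klaassen [11] proved root-$n$ consistency with kernel smoothers, and Bhaumik and Ghosal [2] proved a Bernstein–von Mises theorem for a spline version. Root-$n$ estimators have also been built from the integrated equation [9] and from a weak formulation with test functions in $H_0^1$ [7]. Efficiency can be reached by a one-step correction [8] or by generalized profiling [13]. Robust losses have been applied to the misfit between data and solution, as in [3], which is a different problem. To our knowledge, no limit law or exact rate is available for (1.2) when $q\neq2$, and no necessary and sufficient condition on $w$ is available when $q=2$.

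Theorem 3.1 below answers both questions. Let $A(t)$ be the derivative of $F$ in $\theta$ along the true solution. The estimator is asymptotically normal on the following scales.

| Criterion | Weight | Exact scale |
|---|---|---|
| $1\le q<\infty$, $q\ne2$ | continuous | $K/\sqrt n$ |
| $q=2$ | $wA\in H_0^1$ | $1/\sqrt n$ |
| $q=2$ | bounded variation, $wA\notin H_0^1$ | an explicit $v_n$, with $n^{-1/2}\ll v_n\lesssim\sqrt{K/n}$ |

The exponent 2 is special for the following reason. The noise in $\dot{\hat x}$ has size $(K^3/n)^{1/2}$ and correlation length $1/K$, so an average of it should have size $K/\sqrt n$. For $q=2$ the score is linear in this noise, and an integration by parts gains a factor $K$. For $q\neq2$ the score is nonlinear, and we prove that no such cancellation is possible. The analogous effect for stationary Gaussian sequences is familiar from the theorem of Breuer and Major [5]. Here the noise is neither stationary nor Gaussian, the score may be discontinuous, and the criterion need not be convex in $\theta$.

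Section 2 sets out the model and the properties of the spline. Section 3 proves the limit theorems. Section 4 computes the limiting covariance for equally spaced knots.

## 2. Two-step estimator

### 2.1. Statistical model

We observe
$$y_i=x^*(t_i)+\epsilon_i\in\mathbb R^d,\qquad i=1,\dots,n,$$
at deterministic times $t_i\in[0,1]$, where $x^*$ solves (1.1) with $\theta=\theta^*$. The estimate $\hat x$ is the least squares spline of fixed order $k\geq2$ with simple knots $0=\xi_0<\dots<\xi_K=1$, where $K=K_n\to\infty$.

The differentials of $F$ in $x$ and $\theta$ are $D_1F$ and $D_2F$. A star denotes evaluation at $(t,x^*(t),\theta^*)$, and $A=D_2F^*$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_r$ for the norm of $L^r[0,1]$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$. Statements are meant for large $n$, and derivatives of splines are evaluated away from the knots.

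The following assumptions hold throughout.

**(A1)** $\Theta\subset\mathbb R^p$ is compact and $\theta^*$ is an interior point. The maps $F,D_1F,D_2F$ are locally Lipschitz on $[0,1]\times\mathbb R^d\times\Theta_0$, for an open set $\Theta_0\supset\Theta$. The solution $x^*$ is $C^\alpha$ for an integer $2\le\alpha\le k$.

**(A2)** The weight $w\ge0$ is continuous, $J^*=\int A^\top A\,w\,dt$ is nonsingular, and $\int|F(t,x^*,\theta)-F^*|^2w\,dt>0$ for $\theta\ne\theta^*$.

**(A3)** $\xi_j-\xi_{j-1}\asymp1/K$ uniformly in $j$. The empirical distribution function $Q_n$ of the times satisfies $\|Q_n-Q\|_\infty=o(1/K)$, where $Q$ has a continuous positive density $f$ on $[0,1]$.

**(A4)** The $\epsilon_i$ are i.i.d. and centered, with positive definite covariance $\Sigma$.

### 2.2. Principle

Put
$$\sigma=(K^3/n)^{1/2},\qquad \eta=(K/n)^{1/2},\qquad h=K^{-1/2}.$$
A *loss of order* $q\in[1,\infty)$ is an even convex function $\rho:\mathbb R^d\to[0,\infty)$ such that $\rho(z)/|z|_*^q\to1$ as $|z|\to\infty$, for some norm $|\cdot|_*$. The two-step estimator is any measurable choice

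$$\hat\theta\in\arg\min_{\theta\in\Theta}\int_0^1\rho\Big(\frac{\dot{\hat x}(t)-F(t,\hat x(t),\theta)}{\sigma}\Big)w(t)\,dt.\tag{2.1}$$

For $\rho=|\cdot|_*^q$ the factor $\sigma$ has no effect, and (2.1) is (1.2) with an arbitrary norm on $\mathbb R^d$. Huber's loss has order 1 after multiplication by a constant. Its threshold in (2.1) is then proportional to the size $\sigma$ of the residual noise.

### 2.3. The first step

We use the following facts about the B-spline basis $\mathbf B=(B_j)$ under (A3); see [4, 15].

- The $B_j$ are nonnegative and sum to one. Each is supported on at most $k$ consecutive knot intervals, and $|\dot B_j|\lesssim K$.
- $\|\sum c_jB_j\|_2^2\asymp K^{-1}\sum c_j^2$.
- There are points $\tau_j\in\operatorname{supp}B_j$ with $\sum\tau_jB_j(t)=t$.
- Some spline $\tilde x$ satisfies $\|(\tilde x-x^*)^{(r)}\|_\infty\lesssim K^{r-\alpha}$ for $r=0,1$.

Let $G=\int\mathbf B\mathbf B^\top dQ_n$ and $\pi_i(t)=n^{-1}\mathbf B(t)^\top G^{-1}\mathbf B(t_i)$. Then
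$$\delta:=\hat x-x^*=b+e,\qquad e=\sum_i\pi_i\epsilon_i,$$
with $b$ deterministic. The estimates below are of a standard type; compare [17].

**Lemma 2.1.**

**(i)** *$\int\phi^2dQ_n/\int\phi^2dQ\to1$ uniformly over nonzero splines $\phi$. The eigenvalues of $KG$ lie in $[c,C]$, and $|(G^{-1})_{jl}|\lesssim Ke^{-c|j-l|}$.*

**(ii)** *$|\pi_i^{(r)}(t)|\lesssim n^{-1}K^{r+1}e^{-cK|t-t_i|}$ for $r=0,1$, and $\sum_i\dot\pi_i(t)^2\asymp\sigma^2$.*

**(iii)** *$\|b^{(r)}\|_\infty\lesssim K^{r-\alpha}$ for $r=0,1$. Moreover $\|e\|_2=O_P(\eta)$, $\|\dot e\|_2=O_P(\sigma)$ and $\|e\|_\infty=o_P(K/\sqrt n)$.*

*Proof.* Integration by parts gives
$$\Big|\int\phi^2d(Q_n-Q)\Big|\le2\|Q_n-Q\|_\infty\|\phi\|_2\|\dot\phi\|_2=o(\|\phi\|_2^2).$$
The eigenvalue bounds follow. The inverse of a positive definite band matrix has exponentially decaying entries, with constants depending only on the bandwidth and the spectral bounds [10]. This proves (i) and the first part of (ii).

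Since $\sum_j(\tau_j-t)\dot B_j(t)=1$, we have $|\dot{\mathbf B}(t)|\asymp K$. Hence $\sum\dot\pi_i^2=n^{-1}\dot{\mathbf B}^\top G^{-1}\dot{\mathbf B}\asymp\sigma^2$.

An interval of length $1/K$ contains $O(n/K)$ observation times. So $\sum_i|\pi_i^{(r)}|\lesssim K^r$ and $\sum_i\pi_i^2\lesssim\eta^2$. The $L^2$ bounds follow, and so does the bound on $b$, because least squares reproduces $\tilde x$.

Finally $\|e\|_\infty\lesssim\eta\max_j|U_j|$, where $U_j=\eta\sum_iB_j(t_i)\epsilon_i$. Split $\epsilon_i$ into the centered versions of its parts on $\{|\epsilon_i|\le M\}$ and $\{|\epsilon_i|>M\}$. Fourth moments for the first part and second moments for the other give
$$E\max_j|U_j|^2\lesssim C_M\sqrt K+K\,E|\epsilon_1|^21_{\{|\epsilon_1|>M\}}.$$
As $M$ is arbitrary, $\max_j|U_j|=o_P(\sqrt K)$. □

## 3. Asymptotics of two-step estimators

In Sections 3.1–3.3 we assume:

**(N)** $\rho$ has order $q\ne2$, the errors have moments of all orders, and $n^{1/(2\alpha+1)}\lesssim K=o(\sqrt n)$.

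In particular $\eta=o(h)$. Let $\psi$ be a measurable selection of subgradients of $\rho$. It satisfies $|\psi(z)|\lesssim(1+|z|)^{q-1}$ and is continuous almost everywhere. Let $\omega(z,r)$ be the diameter of the set of all subgradients at points within distance $r$ of $z$.

### 3.1. A smoothing lemma

The errors need not have a density, and $\psi$ may jump. We handle this with the classical Fourier smoothing method [1].

**Lemma 3.1.** *Let $U=\sum a_i\epsilon_i$, with $\sum a_i^2\asymp1$ and $\max|a_i|\lesssim\eta$. Let $Z$ be centered Gaussian with the same covariance. Uniformly for bounded $z$ and all $r\ge0$,*
$$E\,\omega(U+z,r)\lesssim(r+\eta)(1+r)^q,\qquad|E\psi(U+z)-E\psi(Z+z)|\lesssim\eta.$$
*For Gaussian errors, $\eta$ may be replaced by $0$ in these bounds.*

*Proof.* The function $y\mapsto\rho(y)-\rho(z)-\psi(z)^\top(y-z)$ is convex and nonnegative. Let $(\mathbf e_l)$ be the standard basis and $R=2\sqrt d\,r$. The convex hull of the points $z\pm R\mathbf e_l$ contains the ball of radius $2r$ about $z$. On that ball the function is therefore at most
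$$\Delta(z)=\sum_l[\rho(z+R\mathbf e_l)+\rho(z-R\mathbf e_l)-2\rho(z)].$$
Its subgradients on the ball of radius $r$ are then at most $\Delta(z)/r$ in norm, so $\omega(z,r)\le2\Delta(z)/r$. Transferring the second differences to the weight gives, for $N$ large and $r$ bounded,

$$\int\omega(z,r)(1+|z|^2)^{-N}dz\lesssim r.\tag{3.1}$$

For $r\geq1$ the first claim follows from the growth of $\psi$. This settles the Gaussian case.

In general, take $W$ independent of $U$, with a smooth characteristic function $\chi_0$ supported in the unit ball. Such a $W$ has all moments, and $P(|W|\le1)>0$. Put $\tilde U=U+C_0\eta W$ with $C_0$ large, and let $S$ be the covariance of $U$.

The logarithm of the characteristic function of $\epsilon_1$ is smooth near zero. Thus, on $|u|\le(C_0\eta)^{-1}$, the characteristic function of $U$ is $\exp(-u^\top Su/2+E_n(u))$, where $|E_n(u)|\le u^\top Su/4$. Moreover $E_n$ and each of its derivatives are $O(\eta(1+|u|)^3)$, because $\sum|a_i|^3\lesssim\eta$. Multiplying by $\chi_0(C_0\eta u)$, we see that the characteristic functions of $\tilde U$ and $Z$ differ by $O(\eta e^{-c|u|^2})$ on $\mathbb R^d$, and so do their derivatives of each fixed order. By Fourier inversion, their densities satisfy, for every $N$,

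$$|p_{\tilde U}(y)-p_Z(y)|\lesssim\eta(1+|y|^2)^{-N}.\tag{3.2}$$

For $r\le1$, (3.1) and (3.2) give
$$P(|W|\le1)\,E\omega(U+z,r)\le E\omega(\tilde U+z,r+C_0\eta)\lesssim r+\eta.$$
This proves the first claim. Conditioning on $W$ then gives $E|\psi(U+z)-\psi(\tilde U+z)|\lesssim\eta$, and (3.2) yields the second. □

### 3.2. Asymptotic normality of the score

Let $\beta=\beta_n:[0,1]\to\mathbb R^d$ be deterministic, measurable and uniformly bounded; it is chosen in Section 3.3. Put $X=\dot e/\sigma+\beta$. Let $Z$ be the process $\dot e/\sigma$ built from $N(0,\Sigma)$ errors, and set
$$\Psi_t(z)=E\psi(Z(t)+z),\qquad H(t)=D\Psi_t(\beta(t)).$$

The covariance of $Z(t)$ is $s^2\Sigma$ with $s\in[c,C]$. So $\Psi_t$ and its derivatives are bounded on bounded sets, uniformly in $t$ and $n$. Since $\rho$ is even, $\Psi_t(0)=0$. For $\nu\ne0$, the distribution $\partial_\nu^2\rho$ is a nonnegative measure, and it is nonzero because $\rho$ tends to infinity. Its convolution with a Gaussian density is positive. By compactness, $D\Psi_t(z)\ge cI$ uniformly for bounded $z$.

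Define the centered score and two $p\times p$ matrices by
$$S_n(v)=\sqrt K\int v^\top[\psi(X)-\Psi_t(\beta)]\,w\,dt,$$

$$J_n=\int A^\top HA\,w\,dt,\qquad V_n=\operatorname{Cov}\Big(\sqrt K\int A^\top\psi(Z+\beta)\,w\,dt\Big).\tag{3.3}$$

By (A2), the eigenvalues of $J_n$ lie in $[c,C]$. The next proposition is the only place where $q\neq2$ is used.

**Proposition 3.1 (Absence of cancellation).** *The eigenvalues of $V_n$ lie in $[c,C]$.*

*Proof. Upper bound.* We derive covariance bounds for general errors, since they are needed again. Define $X^m(t)$ like $X(t)$, keeping only the errors with $K|t_i-t|\le m$, so that $X^\infty=X$. Take $m_0\le m\le m'\le\infty$, with $m_0$ a large constant. Lemma 3.1 applies to $X^m(t)$. The difference $X^{m'}(t)-X^m(t)$ is independent of $X^m(t)$. By Lemma 2.1 and the Marcinkiewicz–Zygmund inequality, each of its $L^r(P)$ norms is $O(e^{-cm})$. Consequently,

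$$E|\psi(X^{m'})-\psi(X^m)|\lesssim\eta+e^{-cm},\qquad\|\psi(X^{m'})-\psi(X^m)\|_{L^2(P)}\lesssim\eta^{1/4}+e^{-cm}.\tag{3.4}$$

The second bound uses $E|U|^2\le(E|U|\,E|U|^3)^{1/2}$.

Let $\ell=(\log K)^2$ and $Y=\psi(X^\ell)-E\psi(X^\ell)$. The variables $X^m(s)$ and $X^m(t)$ are independent when $2m<K|s-t|$. Taking $m=K|s-t|/3$ in (3.4), or using bounded moments if this is below $m_0$, gives

$$|EY(s)Y(t)^\top|\lesssim(\eta^{1/4}+e^{-cK|s-t|})\,1_{\{K|s-t|\le2\ell\}}.\tag{3.5}$$

Note that $\ell\eta^{1/4}\to0$. For Gaussian errors the terms in $\eta$ are absent, and the same argument gives

$$|\operatorname{Cov}(\psi(Z(s)+\beta(s)),\psi(Z(t)+\beta(t)))|\lesssim e^{-cK|s-t|}.\tag{3.6}$$

Thus $V_n$ is bounded.

*Lower bound.* As $V_n$ is bounded, it suffices to prove $\liminf\lambda^\top V_n\lambda>0$ for each fixed $\lambda\neq0$. Put $a=wA\lambda$ and choose $t_0\in(0,1)$ with $a_0=a(t_0)\ne0$.

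Let $\rho_\infty=|\cdot|_*^q$. Its derivative $\partial_{a_0}\rho_\infty$ is odd, nonzero and homogeneous of degree $q-1\ne1$, so it is not affine. Hence $\partial_\nu^2\partial_{a_0}\rho_\infty$ is a nonzero distribution for some unit vector $\nu$. Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\partial_\nu^2\partial_{a_0}(\rho_\infty*\chi)(0)=2$.

Put $\Phi_R=[R^{-q}\rho(R\,\cdot)]*\chi$. As $R\to\infty$, each derivative of $\Phi_R$ converges locally uniformly to that of $\rho_\infty*\chi$, under a polynomial bound independent of $R$. We can therefore fix $R$ and an interval $I\subset(0,1)$ around $t_0$ such that, for all large $n$,

$$E\Big[a(t)^\top\nabla\partial_\nu^2\Phi_R\Big(\frac{Z(t)+\beta(t)}R\Big)\Big]\ge1,\qquad t\in I.\tag{3.7}$$

Write $Z=\sum_jc_j\phi_j$ with $\phi_j=\dot B_j/K$. The coefficients have covariance $(KG)^{-1}\otimes\Sigma$, whose eigenvalues exceed a constant $s_0^2>0$. So we may take $c_j=c_j'+s_0N_j$, where the $N_j$ are independent standard Gaussian vectors, independent of the Gaussian family $c'$.

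Let $\mathcal J$ be the set of multiples $j$ of $k$ such that $I_j=\operatorname{supp}B_j\subset I$. It has at least $cK$ elements, and these $I_j$ have disjoint interiors. Let $\mathcal F$ be generated by $c'$ and the $N_l$ with $l\notin\mathcal J$. For $j\in\mathcal J$ put
$$T_j=\sqrt K\int_{I_j}a^\top\psi(Z+\beta)\,dt,\qquad\zeta_j=E\big[T_j\,((\nu^\top N_j)^2-1)\mid\mathcal F\big].$$
Given $\mathcal F$, each $T_j$ depends only on $N_j$, and the integral outside $\bigcup I_j$ is fixed. By the Cauchy–Schwarz inequality,

$$\lambda^\top V_n\lambda\ge\sum_{j\in\mathcal J}E\operatorname{Var}(T_j\mid\mathcal F)\ge\frac12\sum_{j\in\mathcal J}E\zeta_j^2.\tag{3.8}$$

Fix $j\in\mathcal J$ and $u\in\operatorname{supp}\chi$. For $0<|l-j|<k$, shift the mean of $N_l$ by $-s_0^{-1}RK(\tau_l-\tau_j)u$. These shifts are bounded. Their likelihood ratio $\mathcal L_u$ is therefore bounded in $L^2(P)$, and it is $\mathcal F$-measurable. Since $\sum_lK(\tau_l-\tau_j)\phi_l=1$, the shift changes $Z$ into $Z-Ru$ on $I_j$.

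Now $\int\psi(z-Ru)\chi(u)\,du=R^{q-1}\nabla\Phi_R(z/R)$. Two Gaussian integrations by parts in $\nu^\top N_j$ then give
$$\int\chi(u)E[\zeta_j\mathcal L_u]\,du=\sqrt K\,s_0^2R^{q-3}\int_{I_j}\phi_j^2\;E\Big[a^\top\nabla\partial_\nu^2\Phi_R\Big(\frac{Z+\beta}R\Big)\Big]dt.$$
Poincaré's inequality gives $\int\phi_j^2\gtrsim\int B_j^2\gtrsim1/K$. So by (3.7) the right side is at least $cK^{-1/2}$. The left side is at most $C(E\zeta_j^2)^{1/2}$. Thus $E\zeta_j^2\gtrsim1/K$, and (3.8) concludes the proof. □

Let $\mathcal V_L$ be the set of functions $[0,1]\to\mathbb R^d$ whose supremum norm and Lipschitz constant are at most $L$.

**Proposition 3.2 (Convergence of the score).**

**(i)** *$V_n^{-1/2}S_n(A)\rightsquigarrow N(0,I_p)$.*

**(ii)** *For each $L$, $\sup_{v\in\mathcal V_L}|S_n(v)|=O_P(1)$. If $\kappa_n\to0$, the supremum over those $v\in\mathcal V_L$ with $\|v\|_\infty\le\kappa_n$ is $o_P(1)$.*

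*Proof.* By Lemma 3.1 and (3.4),

$$\sup_t\sqrt K\,E|\psi(X(t))-\Psi_t(\beta(t))-Y(t)|\lesssim\sqrt K(\eta+e^{-c\ell})\to0.\tag{3.9}$$

So, uniformly over bounded $v$, we may replace $S_n(v)$ by $\tilde S_n(v)=\sqrt K\int v^\top Yw\,dt$.

(i) The matrix $EY(s)Y(t)^\top$ differs from its value under Gaussian errors by $o(1)$, uniformly in $s,t$. Indeed, given any sequences $s_n,t_n'$, pass to a subsequence along which the mean and covariance of $(X^\ell(s_n),X^\ell(t_n'))$ converge. By Lindeberg's theorem this pair has the same Gaussian limit under both error laws. The limit has nondegenerate marginals, $\psi$ is continuous almost everywhere, and all moments are bounded. So the two covariances have the same limit.

By (3.5), the region $K|s-t|>m$ contributes $O(e^{-cm})+o(1)$ to the covariance of $\tilde S_n(A)$, under either law. For Gaussian errors, removing the truncation costs $O(\sqrt Ke^{-c\ell})$ in $L^2(P)$. Hence $\operatorname{Cov}\tilde S_n(A)=V_n+o(1)$.

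We use the following bound [14, Section 3.2]. Suppose centered variables $U_j$ have a dependency graph with neighborhoods of size at most $D$, and their sum has variance one. Then the Wasserstein distance from the sum to $N(0,1)$ is at most
$$C\Big[D^2\sum E|U_j|^3+D^{3/2}\Big(\sum EU_j^4\Big)^{1/2}\Big].$$
For a unit vector $\lambda$, split the integral $\lambda^\top V_n^{-1/2}\tilde S_n(A)$ over $K$ equal intervals. Its variance tends to one by Proposition 3.1. We have $D\lesssim\ell$ and $E|U_j|^r\lesssim K^{-r/2}$, so the bound is $O(\ell^2K^{-1/2})$. This proves (i).

(ii) Let $W_n(t)=\sqrt K\int_0^tYw\,ds$. By (3.5), $E|W_n(t)-W_n(s)|^2\lesssim|t-s|$. On any interval $[s,s']$,
$$\int_s^{s'}v^\top dW_n=v(s')^\top(W_n(s')-W_n(s))-\int_s^{s'}\dot v(t)^\top(W_n(t)-W_n(s))\,dt.$$
Summing over $m$ equal intervals gives
$$E\sup\{|\tilde S_n(v)|:v\in\mathcal V_L,\ \|v\|_\infty\le\kappa\}\lesssim\kappa\sqrt m+L/\sqrt m.$$
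Both assertions follow. □

### 3.3. Asymptotic representation

For bounded measurable $v$, define
$$\mathcal N_n(v)=K\int[\rho(X-hv)-\rho(X)+hv^\top\psi(X)]\,w\,dt,\qquad\mathcal H_n(v)=\int v^\top Hv\,w\,dt.$$

**Lemma 3.2.** *For each $L$ and each $\kappa_n=o_P(1)$,*
$$\sup\{|\mathcal N_n(v')-\tfrac12\mathcal H_n(v)|:v\in\mathcal V_L,\ \|v'-v\|_\infty\le\kappa_n\}=o_P(1).$$

*Proof.* On $\{\|v\|_\infty\le M\}$, the map $\mathcal N_n$ is Lipschitz for the supremum norm, with constant $\sqrt K\int\omega(X,hM)w\,dt$. This constant is $O_P(1)$ by Lemma 3.1. Since $\mathcal V_L$ is compact, it suffices to treat one fixed $v'=v$.

Write $\mathcal N_n(v)=\sqrt K\int r_t(X)w\,dt$, where
$$r_t(z)=h^{-1}[\rho(z-hv)-\rho(z)]+v^\top\psi(z)=\int_0^1v^\top[\psi(z)-\psi(z-shv)]\,ds.$$
Lemma 3.1 gives $Er_t(X)=\frac h2v^\top Hv+O(h^2+\eta)$. Hence $E\mathcal N_n(v)=\frac12\mathcal H_n(v)+o(1)$.

By the first expression for $r_t$ and (3.4), replacing $X$ by $X^\ell$ changes $\mathcal N_n(v)$ by $O(Ke^{-c\ell}+\sqrt K\eta)=o(1)$ in $L^1(P)$. By the second, $E|r_t(X^\ell)|\lesssim h$. Its third moment is bounded, so $Er_t(X^\ell)^2\lesssim h^{1/2}$. The range of dependence is $2\ell/K$, so the truncated integral has variance $O(\ell h^{1/2})=o(1)$. □

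We now choose the centering. Let $z_n$ minimize the strictly convex function
$$z\longmapsto\int E\rho\big(Z(t)+\dot b(t)/\sigma-A(t)z\big)\,w\,dt,\qquad z\in\mathbb R^p.$$
Under (N), $\|\dot b\|_\infty/\sigma\lesssim K^{1-\alpha}/\sigma\lesssim1$. The function is bounded at $0$ and is at least $c|z|-C$, so $z_n$ is bounded. Its Hessian is uniformly positive definite on bounded sets, and its gradient at $0$ is $O(K^{1-\alpha}/\sigma)$. Therefore $|z_n|\lesssim K^{1-\alpha}/\sigma$. Set
$$\theta_n=\theta^*+\sigma z_n,\qquad\beta=\dot b/\sigma-Az_n.$$
Then

$$|\theta_n-\theta^*|\lesssim K^{1-\alpha},\qquad|\beta|+|\Psi_t(\beta)|\lesssim K^{1-\alpha}/\sigma,\qquad\int A^\top\Psi_t(\beta)\,w\,dt=0.\tag{3.10}$$

The next proof adapts the convexity argument used for least absolute deviations [12]. It uses convexity in the residual function in place of convexity in $\theta$.

**Proposition 3.3 (Asymptotic representation).**
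$$\frac{\sqrt n}K(\hat\theta-\theta_n)=J_n^{-1}S_n(A)+o_P(1).$$

*Proof.* Since $\|\delta\|_\infty=o_P(1)$, we may work on the event $\|\delta\|_\infty\le1$. For $\theta\ne\theta_n$ let
$$\varphi_\theta(t)=\frac{F(t,x^*(t),\theta)-F(t,x^*(t),\theta_n)}{|\theta-\theta_n|},$$
and define $\hat\varphi_\theta$ with $\hat x$ in place of $x^*$. Near $\theta^*$ this quotient is an average of $D_2F$ along a segment, applied to a unit vector. Elsewhere its denominator is bounded below. So (A1) gives, uniformly in $\theta$ and for some fixed $L$,

$$\varphi_\theta\in\mathcal V_L,\qquad|\hat\varphi_\theta-\varphi_\theta|\lesssim|\delta|,\qquad\Big\|\varphi_\theta-A\frac{\theta-\theta_n}{|\theta-\theta_n|}\Big\|_\infty\lesssim|\theta-\theta_n|+K^{1-\alpha}.\tag{3.11}$$

Also $\inf_\theta\int|\varphi_\theta|^2w\,dt\ge c$. Near $\theta^*$ this follows from $J^*>0$, and elsewhere from identifiability and compactness.

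Put $u=\sqrt n(\theta-\theta_n)/K$. The argument of $\rho$ in (2.1) is exactly $X-h\gamma-h|u|\hat\varphi_\theta$, where
$$\gamma=\frac{\sqrt n}K\big[F(t,\hat x,\theta_n)-F^*-A(\theta_n-\theta^*)\big].$$
By Lemma 2.1 and $\sqrt n\lesssim K^{\alpha+1/2}$,
$$\|\gamma\|_\infty\lesssim\frac{\sqrt n}K\big(\|e\|_\infty+K^{-\alpha}+K^{2-2\alpha}\big)=o_P(1).$$

*A preliminary bound.* The criterion at $\theta_n$ is $O_P(1)$. We have $\rho(z)\ge c|z|-C$, and $\inf_\theta\int|\hat\varphi_\theta|w\,dt\ge c$ with probability tending to one. Comparing the criterion at $\hat\theta$ and at $\theta_n$ gives $|\hat\theta-\theta_n|=O_P(\sigma)$. We may thus restrict attention to $|\theta-\theta_n|\le C_1\sigma$, with $C_1$ fixed but arbitrary.

*Expansion.* The functional
$$\begin{aligned}\mathcal M_n(v)&=K\int[\rho(X-h\gamma-hv)-\rho(X-h\gamma)]\,w\,dt\\&=\mathcal N_n(\gamma+v)-\mathcal N_n(\gamma)-\sqrt K\int v^\top\psi(X)\,w\,dt\end{aligned}$$
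is convex and vanishes at $0$. By (3.10) and (3.11), uniformly in the restricted range,
$$\sqrt K\int(\hat\varphi_\theta-\varphi_\theta)^\top\psi(X)\,w\,dt=O_P\big(\sqrt K(\eta+K^{-\alpha})\big)=o_P(1),$$
$$\sqrt K\int\varphi_\theta^\top\Psi_t(\beta)\,w\,dt=O\big(\sqrt K\cdot\sigma\cdot K^{1-\alpha}/\sigma\big)=o(1).$$
Together with Lemma 3.2, these bounds give, for each fixed $M$ and uniformly in $\theta$ and $0\le m\le M$,

$$\mathcal M_n(m\hat\varphi_\theta)=-mS_n(\varphi_\theta)+\tfrac12m^2\mathcal H_n(\varphi_\theta)+o_P(1).\tag{3.12}$$

*Tightness.* Let $\hat u=\sqrt n(\hat\theta-\theta_n)/K$, and suppose $|\hat u|>M$. Since $\mathcal M_n(|\hat u|\hat\varphi_{\hat\theta})\le0$, convexity gives $\mathcal M_n(M\hat\varphi_{\hat\theta})\le0$. Then (3.12) implies
$$cM\le\sup_{v\in\mathcal V_L}|S_n(v)|+o_P(1).$$
By Proposition 3.2(ii), $\hat u=O_P(1)$.

*Identification.* For bounded $u$, (3.11) and Proposition 3.2(ii) turn (3.12) into
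$$\mathcal M_n(|u|\hat\varphi_\theta)=-u^\top S_n(A)+\tfrac12u^\top J_nu+o_P(1),$$
uniformly in $u$. The quadratic is minimized at $\bar u=J_n^{-1}S_n(A)=O_P(1)$, which corresponds to a point of $\Theta$ with probability tending to one. Comparing $\hat u$ with $\bar u$ gives $(\hat u-\bar u)^\top J_n(\hat u-\bar u)\le o_P(1)$. □

### 3.4. The quadratic criterion

In place of (N) we now assume:

**(Q)** $\rho=|\cdot|^2$, $w$ has bounded variation, and $K^3/n\to0$. In addition, either $K^4/n\to0$, or $D_1D_2F$ exists and is locally Lipschitz.

Only second moments of the errors are needed here. Put $g=wA$. Define a finite $d\times p$ matrix-valued measure $\mu$ by its action on scalar Lipschitz functions:
$$\int\phi\,d\mu=\int_0^1(g\dot\phi-D_1F^{*\top}g\,\phi)\,dt.$$
It has atoms $-g(0)$ at $0$ and $g(1)$ at $1$, and equals $-dg-D_1F^{*\top}g\,dt$ in between. So $\mu$ has an $L^2$ density exactly when $g\in H_0^1$, meaning that $g$ is absolutely continuous, $\dot g\in L^2$ and $g(0)=g(1)=0$. Set

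$$\mu_j=\int B_j\,d\mu,\qquad v_n^2=\frac Kn\sum_j|\mu_j|^2,\qquad\Lambda_n=\frac1n\sum_{j,l}(G^{-1})_{jl}\,\mu_j^\top\Sigma\mu_l.\tag{3.13}$$

The vector $L_n=\int(d\mu)^\top e$ has covariance $\Lambda_n$, and $\operatorname{tr}\Lambda_n\asymp v_n^2$ by Lemma 2.1.

**Proposition 3.4 (Effect of the weight).**

**(i)** *If $g\in H_0^1$, then $n\Lambda_n\to\Lambda=\int a^\top\Sigma a\,f^{-1}dt$, where $a=\dot g+D_1F^{*\top}g$. The matrix $\Lambda$ is positive definite.*

**(ii)** *If $g\notin H_0^1$, then $nv_n^2\to\infty$. In all cases $v_n^2\lesssim K/n$, and $v_n^2\asymp K/n$ if $g(0)\neq0$ or $g(1)\ne0$.*

**(iii)** *$\hat\theta-\theta^*=J^{*-1}L_n+o_P(v_n)+O_P(K^{-\alpha})$.*

*Proof.* (i) For scalar $a_0\in L^2$, let $m=\int a_0\mathbf B\,dt$. With the supremum taken over nonzero splines,
$$m^\top G^{-1}m=\sup_\phi\frac{(\int a_0\phi\,dt)^2}{\int\phi^2dQ_n}\longrightarrow\int\frac{a_0^2}f\,dt.$$
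Here we used Lemma 2.1(i) and the fact that the spline spaces approximate every element of $L^2(Q)$. Apply this to the coordinates of $\Sigma^{1/2}a\lambda$, for $\lambda\in\mathbb R^p$, to obtain the limit. If $a\lambda=0$, then $g\lambda$ solves a homogeneous linear equation with initial value zero. So $g\lambda=0$, and (A2) forces $\lambda=0$.

(ii) Suppose $nv_n^2$ is bounded along a subsequence. For continuous $\phi$, the splines $\phi_n=\sum\phi(\tau_j)B_j$ converge uniformly to $\phi$. The Cauchy–Schwarz inequality gives $|\int\phi_nd\mu|\lesssim(nv_n^2)^{1/2}\|\phi_n\|_2$. In the limit, $|\int\phi\,d\mu|\lesssim\|\phi\|_2$, so $g\in H_0^1$. For the remaining claims, $\sum|\mu_j|$ is at most the total variation of $\mu$, and the first and last $\mu_j$ tend to $-g(0)$ and $g(1)$.

(iii) Both $\|\delta\|_\infty$ and $\|\dot\delta\|_2$ are $o_P(1)$. So the criterion (1.2) converges uniformly on $\Theta$, and $\Delta=\hat\theta-\theta^*=o_P(1)$ by (A2). Let $\hat A=D_2F(t,\hat x,\hat\theta)=A+O(|\delta|+|\Delta|)$. The first-order condition and Taylor's formula give
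$$J^*\Delta=\int(d\mu)^\top\delta+\int(\hat A-A)^\top\dot\delta\,w\,dt+O(\|\delta\|_2^2+|\Delta|^2).$$
The first integral is $L_n+O(K^{-\alpha})$. Since $v_n\gtrsim n^{-1/2}$ by (i) and (ii), it suffices to show that the second is $o_P(n^{-1/2}+K^{-\alpha}+|\Delta|)$.

If $K^4/n\to0$, this follows from the Cauchy–Schwarz inequality, as $\|e\|_2\|\dot e\|_2=O_P(K^2/n)$ and $\|e\|_2\|\dot b\|_2=O_P(\sigma K^{-\alpha})$.

Otherwise write $\hat A-A=(D_1D_2F)^*[e]+O(|e|^2+|b|+|\Delta|)$. The remainder is negligible, because $\|e\|_\infty\|e\|_2\|\dot e\|_2=o_P(n^{-1/2}K^3/n)$. What is left has coordinates
$$\int e^\top M\dot e\,dt=\sum_{i,l}\epsilon_i^\top M_{il}\epsilon_l,\qquad M_{il}=\int M\pi_i\dot\pi_l\,dt,$$
where $M$ is a deterministic continuous matrix function of bounded variation. By Lemma 2.1, $|M_{il}|\lesssim K^2n^{-2}e^{-cK|t_i-t_l|}$. The off-diagonal sum is therefore centered with variance $O(K^3/n^2)=o(1/n)$. On the diagonal, $M_{ii}=\frac12\int M\,d(\pi_i^2)$, and integration by parts gives
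$$\sum_i|M_{ii}|\lesssim\sup_t\sum_i\pi_i(t)^2\lesssim K/n=o(n^{-1/2}).\qquad□$$

### 3.5. Limit laws and rates

**Theorem 3.1 (Asymptotic normality and exact rates for all $1\le q<\infty$).** *Assume (A1)–(A4).*

**(i)** *Case $q\neq2$. Under (N), there are deterministic points $\theta_n=\theta^*+O(K^{1-\alpha})$ such that*
$$\frac{\sqrt n}K\,\Omega_n^{-1/2}(\hat\theta-\theta_n)\rightsquigarrow N(0,I_p),\qquad\Omega_n=J_n^{-1}V_nJ_n^{-1}.$$
*The eigenvalues of $\Omega_n$ are bounded away from $0$ and $\infty$. If $\sqrt nK^{-\alpha}\to0$, then $\theta_n$ may be replaced by $\theta^*$. In all cases, $\sqrt n\,|\lambda^\top(\hat\theta-\theta^*)|\to\infty$ in probability for every $\lambda\ne0$.*

**(ii)** *Case $q=2$. Under (Q), $\hat\theta-\theta^*=O_P(v_n+K^{-\alpha})$. If $K^{-\alpha}=o(v_n)$, the bounded Lipschitz distance between the law of $(\hat\theta-\theta^*)/v_n$ and*
$$N\big(0,\;v_n^{-2}J^{*-1}\Lambda_nJ^{*-1}\big)$$
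*tends to zero, and the trace of this covariance is bounded away from $0$ and $\infty$. If moreover $wA\in H_0^1$, then $\sqrt n(\hat\theta-\theta^*)\rightsquigarrow N(0,J^{*-1}\Lambda J^{*-1})$.*

**(iii)** *Suppose that (N) or (Q) holds and that $\sqrt nK^{-\alpha}\to0$. Then*
$$\hat\theta-\theta^*=O_P(n^{-1/2})\quad\Longleftrightarrow\quad q=2\ \text{ and }\ wA\in H_0^1.$$

*Proof.* The limit law in (i) follows from Propositions 3.1–3.3, and the change of centering from (3.10). On the event $\sqrt n|\lambda^\top(\hat\theta-\theta^*)|\le M$, the variable $\sqrt n\lambda^\top(\hat\theta-\theta_n)/K$ lies in a deterministic interval of length $2M/K$. This has vanishing probability, because convergence of distribution functions to a normal law is uniform.

For (ii), write $L_n=\sum m_i^\top\epsilon_i$ with $m_i=\int\pi_i\,d\mu$. By Lemma 2.1,
$$\max_i|m_i|\lesssim\frac Kn\max_j|\mu_j|\le\eta v_n=o(v_n).$$
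Lindeberg's theorem thus applies along every subsequence on which $\Lambda_n/v_n^2$ converges. Proposition 3.4 gives the claims.

Part (iii) follows from (i), (ii) and Proposition 3.4(ii). □

**Remark 3.1 (Relation to Brunel's theorem).** If $w$ is $C^1$ and vanishes at both ends, then $wA\in H_0^1$. In general $v_n\lesssim\sqrt{K/n}$, and $K\asymp n^{1/(2\alpha+1)}$ gives the error $O_P(n^{-\alpha/(2\alpha+1)})$. So part (ii) contains the rates of [6, Theorem 3.1]. The knot condition printed there, $\sqrt n/K\to0$, conflicts with the assumed consistency of $\dot{\hat x}$. We read it as $\sqrt nK^{-\alpha}\to0$, which is what the bias calculation requires. Gugushvili and Klaassen [11] noted that the proofs in [6] need further conditions, and none of those proofs is used here.

**Remark 3.2 (Number of knots).** For $q\neq2$, the choice $K\asymp n^{1/(2\alpha)}$ gives the error $O_P(n^{-(\alpha-1)/(2\alpha)})$. Part (i) also covers $n^{1/3}\ll K\ll n^{1/2}$. In that range the variance of $\dot{\hat x}$ diverges, so even consistency lies outside [6, Proposition 2.1].

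**Remark 3.3 (Weights vanishing at the boundary).** Let $q=2$, $A(0)\neq0$ and $w(t)=(t(1-t))^\kappa$. Then
$$nv_n^2\asymp\begin{cases}K^{1-2\kappa},&0<\kappa<1/2,\\\log K,&\kappa=1/2,\\1,&\kappa>1/2.\end{cases}$$
Indeed, $\mu$ has density $-\dot wA+O(1)$. For $\kappa\le1/2$ this gives $|\mu_j|\lesssim K^{-\kappa}j^{\kappa-1}$, with $j$ counted from the nearer endpoint. The reverse bound holds for the first $cK$ indices. So $w(0)=w(1)=0$ does not by itself give the parametric rate.

## 4. Equally spaced knots

The covariance in Theorem 3.1(i) has an explicit limit when $\xi_j=j/K$. Let $\mathcal B$ be the cardinal B-spline of order $k$, and let $\mathcal G$ be the Gram matrix of its integer translates. Define
$$Z_\infty(y)=\sum_{j\in\mathbb Z}c_j\dot{\mathcal B}(y-j),$$
where the $c_j$ are centered and jointly Gaussian with $\operatorname{Cov}(c_j,c_l)=(\mathcal G^{-1})_{jl}\Sigma$. Put
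$$\bar H=\int_0^1\nabla_z^2E\rho(Z_\infty(y)+z)\big|_{z=0}\,dy,\qquad\Gamma=\int_0^1\!\int_{\mathbb R}E\,\psi(Z_\infty(y))\psi(Z_\infty(y'))^\top dy'dy.$$

**Proposition 4.1.** *Assume (N), with $\rho=|\cdot|_*^q$, $\xi_j=j/K$ and $\sqrt nK^{-\alpha}\to0$. Then $\sqrt n(\hat\theta-\theta^*)/K\rightsquigarrow N(0,J^{-1}VJ^{-1})$, where*
$$J=\int A^\top\bar HA\,f^{1-q/2}w\,dt,\qquad V=\int A^\top\Gamma A\,f^{1-q}w^2dt$$
*are positive definite.*

*Proof.* Fix $t\in(0,1)$ and shift indices by $\lfloor Kt\rfloor$. By (A3), $KG$ converges entrywise to $f(t)\mathcal G$. By Lemma 2.1(i), every entrywise limit point of $(KG)^{-1}$ is a bounded inverse of $f(t)\mathcal G$ on $\ell^2(\mathbb Z)$, hence equals $f(t)^{-1}\mathcal G^{-1}$. Therefore $y\mapsto Z((\lfloor Kt\rfloor+y)/K)$ converges to $f(t)^{-1/2}Z_\infty$ in finite-dimensional distributions.

Also $\|\beta\|_\infty\to0$. Write the integrals in (3.3) in these local variables. Homogeneity and dominated convergence, justified by (3.6), give $J_n\to J$ and $V_n\to V$. □

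As an example, take $\dot x=\theta$ with $d=1$, $f=1$, linear splines and $n^{1/4}\ll K\ll n^{1/3}$. Here $(\mathcal G^{-1})_{jl}=\sqrt3\,\lambda^{|j-l|}$ with $\lambda=\sqrt3-2$. The process $Z_\infty$ is constant on unit intervals, with variance $6(\sqrt3-1)\Sigma$ and correlations
$$r_j=-\tfrac12(1-\lambda)\lambda^{j-1},\qquad j\ge1.$$
The cancellation behind the root-$n$ rate is the identity $1+2\sum r_j=0$. For $q=1$ the score is the sign of $Z_\infty$, and this sum is replaced by
$$\Gamma=1+\frac4\pi\sum_{j\ge1}\arcsin r_j\approx0.297.$$
With $w=1$, the $L^1$ estimator is the median slope of the spline. Its asymptotic variance is
$$3\pi(\sqrt3-1)\Gamma\,\Sigma\,\frac{K^2}n\approx2.05\,\Sigma\,\frac{K^2}n.$$
The $L^2$ estimator built on the same spline with $w(t)=t(1-t)$ has asymptotic variance $12\Sigma/n$.

## 5. Conclusion

The spline two-step estimator is asymptotically normal for every $1\le q<\infty$. In the range of knots considered, only $q=2$ can give the parametric rate, and the weights that give it are exactly those with $wA\in H_0^1$. Any other exponent multiplies the stochastic error by a factor of order $K$, and no weight compensates for this. The same holds for Huber's loss with a threshold on the scale of the residuals. Robust matching criteria of these kinds therefore cost a slower rate of convergence.

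We have not treated $q<1$, $q=\infty$, or oversmoothed splines with $K\ll n^{1/(2\alpha+1)}$ when $q\neq2$. The order $K/\sqrt n$ of the fluctuations is exact, whereas $K^{1-\alpha}$ is only an upper bound on the bias.

## References

[1] Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

[2] Bhaumik, P. and Ghosal, S. (2015). Bayesian two-step estimation in differential equation models. *Electron. J. Statist.* 9, 3124–3154.

[3] Binder, T. and Kostina, E. (2013). Gauss–Newton methods for robust parameter estimation. In *Model Based Parameter Estimation*, 55–87. Springer.

[4] de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

[5] Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* 13, 425–441.

[6] Brunel, N. J-B. (2008). Parameter estimation of ODE's via nonparametric estimators. *Electron. J. Statist.* 2, 1242–1267.

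[7] Brunel, N. J-B., Clairon, Q. and d'Alché-Buc, F. (2014). Parametric estimation of ordinary differential equations with orthogonality conditions. *J. Amer. Statist. Assoc.* 109, 173–185.

[8] Dattner, I. and Gugushvili, S. (2018). Application of one-step method to parameter estimation in ODE models. *Statist. Neerlandica* 72, 126–156.

[9] Dattner, I. and Klaassen, C. A. J. (2015). Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electron. J. Statist.* 9, 1939–1973.

[10] Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43, 491–499.

[11] Gugushvili, S. and Klaassen, C. A. J. (2012). $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli* 18, 1061–1098.

[12] Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

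[13] Qi, X. and Zhao, H. (2010). Asymptotic efficiency and finite-sample properties of the generalized profiling estimation of parameters in ordinary differential equations. *Ann. Statist.* 38, 435–481.

[14] Ross, N. (2011). Fundamentals of Stein's method. *Probab. Surveys* 8, 210–293.

[15] Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, third edition. Cambridge University Press.

[16] Varah, J. M. (1982). A spline least squares method for numerical parameter estimation in differential equations. *SIAM J. Sci. Statist. Comput.* 3, 28–46.

[17] Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.* 26, 1760–1782.
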